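\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Lat}{{\mathcal L}}
\newcommand{\U}{{\mathcal U}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sg}{Sg}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}

\begin{document}

\title[Elementary proofs for the lattice programming gap]{Elementary proofs of hardness and bounds for the lattice programming gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a $k$-dimensional lattice $\Lambda\subset\Z^k$ and positive costs $l$, the lattice programming gap $\gap(\Lambda,l)$ is the least budget that buys a nonnegative point in every class of $\Z^k/\Lambda$. Aliev proved that this number is NP-hard to compute, and gave an optimal lower bound and an upper bound for it. We give short proofs of all three theorems at full strength. Hardness follows from a direct reduction from the knapsack equation, without Frobenius numbers. Optimality of the lower bound follows from an explicit recursion, without equidistribution of lattices.
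\end{abstract}

\maketitle

\section{Introduction and statement of results}

Let $A\in\Z^{d\times n}$ have rank $d$, let $c\in\Q^n$, and let $b$ belong to the semigroup $\sg(A)=\{Au:u\in\Z^n_{\ge0}\}$. We write
\[
IP_c(A,b)=\min\{c\cdot x: Ax=b,\ x\in\Z^n_{\ge0}\}
\]
for the associated integer program and $LP_c(A,b)$ for its linear relaxation. Suppose that an optimal basis of the relaxation has nonbasic indices $\sigma$ and basic indices $\bar\sigma$. In terms of the reduced costs $c'_\sigma=c_\sigma-c_{\bar\sigma}A_{\bar\sigma}^{-1}A_\sigma$, every solution of $Ax=b$ satisfies
\[
c\cdot x=c'_\sigma\cdot x_\sigma+c_{\bar\sigma}A_{\bar\sigma}^{-1}b .
\]
Put $\Lat(A)=\{x\in\Z^n:Ax=0\}$ and $\Lambda(A)=\{x_\sigma:x\in\Lat(A)\}$. As $x$ runs through the integer solutions of $Ax=b$, the vector $x_\sigma$ runs through one class modulo $\Lambda(A)$. Gomory's group relaxation \cite{Go65} asks for the nonnegative point of least reduced cost in this class.

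More generally, a $k$-dimensional lattice $\Lambda\subset\Z^k$ and vectors $l\in\Q^k_{>0}$, $r\in\Z^k$ determine the \emph{group problem}
\begin{equation}\label{group}
m(\Lambda,l,r)=\min\{l\cdot x: x\in r+\Lambda,\ x\ge0\}.
\end{equation}
It is feasible because $\det(\Lambda)\Z^k\subset\Lambda$, and the minimum is attained because $l$ is positive. Following Ho\c{s}ten and Sturmfels \cite{HS}, we call
\[
\gap(\Lambda,l)=\max_{r\in\Z^k}m(\Lambda,l,r)
\]
the \emph{lattice programming gap}. The three theorems below are due to Aliev \cite{Al}. The purpose of this paper is to simplify their proofs.

In the first theorem the input consists of $l$ and a basis of $\Lambda$, and the dimension is not fixed.

\begin{theo}\label{hard}
It is NP-hard to compute $\gap(\Lambda,l)$.
\end{theo}

The proof in \cite{Al} expresses Frobenius numbers as gaps by means of Kannan's formula \cite{Ka}. It then invokes the NP-hardness of the Frobenius problem, which Ram\'{\i}rez Alfons\'{\i}n \cite{RA} obtained by a Turing reduction. One could instead invoke Matsubara's theorem that the Frobenius problem is $\Sigma_2^P$-complete \cite{Ma}, recently written up by Rothvoss \cite{Ro}. Another option is McLoughlin's theorem on the covering radius of a binary code \cite{Mc}, which concerns the case $2\Z^k\subset\Lambda$, $l=(1,\ldots,1)$. These two results give more than NP-hardness, and both pass through quantified three-dimensional matching. Eisenbrand, H\"ahnle, P\'alv\"olgyi and Shmonin \cite{EHPS} proved a related hardness result for additive integrality gaps of programs with one constraint.

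Our proof uses none of these results. It starts from the textbook knapsack equation, reads it modulo $b+1$, where $b$ is the right-hand side, and adds one slightly overpriced item of weight one. This forces the class of $b$ to be the most expensive one. The reduction is many-one, and the group $\Z^k/\Lambda$ is cyclic.

To state the lower bound, let $\Delta=\{x\in\R^k_{\ge0}:x_1+\cdots+x_k\le1\}$. For a $k$-dimensional lattice $L\subset\R^k$, let
\[
\rho(\Delta,L)=\min\{s>0:s\Delta+L=\R^k\}
\]
be the \emph{covering radius}. Let $\rho_k$ be its infimum over the lattices of determinant one. By homogeneity,
\begin{equation}\label{rhok}
\rho_k=\inf_L\frac{\rho(\Delta,L)}{\det(L)^{1/k}},
\end{equation}
where $L$ now ranges over all $k$-dimensional lattices in $\R^k$.

\begin{theo}\label{lower}
Let $k\ge2$.
\begin{itemize}
\item[(i)] Every $k$-dimensional lattice $\Lambda\subset\Z^k$ and every $l\in\Q^k_{>0}$ satisfy
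\[
\gap(\Lambda,l)\ge\rho_k(\det(\Lambda)l_1\cdots l_k)^{1/k}-\sum_{i=1}^k l_i .
\]
\item[(ii)] Let $c\in\Q^{k+1}_{>0}$, $\epsilon>0$ and $\sigma=\{1,\ldots,k\}$. Some $A\in\Z_{>0}^{1\times(k+1)}$ has the following properties. For each $b\in\sg(A)$, the program $LP_c(A,b)$ has a unique optimal solution, with nonbasic indices $\sigma$. The vector $l=c'_\sigma$ is positive, and
\begin{equation}\label{sharp}
\gap(\Lambda(A),l)<(\rho_k+\epsilon)(\det(\Lambda(A))l_1\cdots l_k)^{1/k}-\sum_{i=1}^k l_i .
\end{equation}
Finally, $IP_c(A,b')=\gap(\Lambda(A),l)+c_{\bar\sigma}A_{\bar\sigma}^{-1}b'$ for some $b'\in\sg(A)$.
\end{itemize}
\end{theo}

The difficulty lies in part (ii). In \cite{Al} it is deduced from the equidistribution results of Marklof and Str\"ombergsson \cite{MS}. Aliev and Gruber \cite{AG} had proved the analogous statement for Frobenius numbers by approximating a given lattice with lattices $\Lambda(A)$, the direction of $A$ being prescribed. Their construction relies on a theorem of Schinzel \cite{Sc} on coprime values of polynomials. Aliev, Henk and Oertel \cite{AHO} used \cite{AG} to obtain a version of (ii) for knapsack integrality gaps, in which $c$ is chosen together with $A$.

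We follow the plan of \cite{AG}, namely approximation and then continuity, but observe that (ii) does not require a prescribed direction. It suffices that the last entry of $A$ dominate the others, since the reduced costs are then close to $c_\sigma$. Such a matrix can be written down by the recursion (\ref{recursion}), and no question of coprimality arises. The recursion amounts to dilating a triangular basis and perturbing it slightly. Approximation by lattices with cyclic quotient in this manner is a known idea, for which we refer to Paz and Schnorr \cite{PSch}; see also Trolin \cite{Tr}. The only outside fact that our proof needs is the existence of the Hermite normal form.

In the last theorem, $|l|$ is the Euclidean length of $l$ and $\gamma_k$ is Hermite's constant.

\begin{theo}\label{upper}
Let $k\ge2$. Every $k$-dimensional lattice $\Lambda\subset\Z^k$ and every $l\in\Q^k_{>0}$ satisfy
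\[
\gap(\Lambda,l)\le\frac{k\gamma_k^{k/2}}{2}\det(\Lambda)\Big(\sum_{i=1}^k l_i+|l|\Big)-\sum_{i=1}^k l_i .
\]
\end{theo}

The proof in \cite{Al} combines the inradius of a simplex, Jarn\'{\i}k's inequality and Minkowski's second theorem. We point out that Gomory's classical pigeonhole argument \cite{Go65,Go69} already gives a stronger estimate.

Section \ref{cover} is needed only for Theorem \ref{lower}. Throughout, $e_i$ denotes a standard unit vector.

\section{$\gap(\Lambda,l)$ and lattice coverings by a simplex}\label{cover}

Write $D_l=\diag(l_1,\ldots,l_k)$. The following identity is a form of \cite[Lemma 3.1]{Al} and goes back to \cite{Ka,MS}. We prove it by taking integer parts.

\begin{lemma}\label{identity}
$\gap(\Lambda,l)+\sum_{i=1}^k l_i=\rho(\Delta,D_l\Lambda)$.
\end{lemma}

\begin{proof}
For $y\in\R^k$ and $s>0$, the point $D_ly$ lies in $s\Delta+D_l\Lambda$ if and only if $y+\Lambda$ contains a point $z\ge0$ with $l\cdot z\le s$. Write $y=r+f$ with $r\in\Z^k$ and $f\in[0,1)^k$. For an integer vector $x$, the conditions $x+f\ge0$ and $x\ge0$ are equivalent. So the least cost of a nonnegative point of $y+\Lambda$ is $m(\Lambda,l,r)+l\cdot f$. Taking the supremum over $r$ and $f$ gives the identity.
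\end{proof}

For $\epsilon>0$, let
\[
\U_\epsilon=\{M\in GL_k(\R):\rho(\Delta,M\Z^k)<(\rho_k+\epsilon)|\det M|^{1/k}\}.
\]
This set is nonempty by (\ref{rhok}). Membership of $M$ depends only on the lattice $M\Z^k$, and is unaffected when $M$ is multiplied by a positive number. The next lemma is a weak form of the continuity of the covering radius (cf.\ \cite[Lemma 3.1]{AG}).

\begin{lemma}\label{open}
The set $\U_\epsilon$ is open.
\end{lemma}

\begin{proof}
Let $M\in\U_\epsilon$ and $s=\rho(\Delta,M\Z^k)$. Choose $s'$ with $s<s'<(\rho_k+\epsilon)|\det M|^{1/k}$. Let $K$ be a translate of $\Delta$ with the origin in its interior. The compact set $sK$ lies in the interior of $s'K$. Hence every matrix $T$ close enough to the identity is invertible and satisfies
\[
T(sK)\subset s'K,\qquad s'<(\rho_k+\epsilon)|\det(TM)|^{1/k}.
\]
For such $T$ we have $\R^k=T(sK+M\Z^k)\subset s'K+TM\Z^k$. Therefore $\rho(\Delta,TM\Z^k)\le s'$ and $TM\in\U_\epsilon$.
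\end{proof}

\section{Proof of Theorem \ref{hard}}

We reduce from the integer knapsack problem: given positive integers $a_1,\ldots,a_n,b$ in binary, decide whether
\begin{equation}\label{knapsack}
a_1x_1+\cdots+a_nx_n=b
\end{equation}
has a solution in nonnegative integers. This problem is NP-complete (Lueker \cite{Lu}; see also \cite[Chapter 15]{PSt}).

Let $k=n+1$, number the coordinates from $0$ to $n$, and put
\begin{gather*}
w(x)=x_0+a_1x_1+\cdots+a_nx_n,\\
\Lambda=\{x\in\Z^k:w(x)\equiv0\pmod{b+1}\},\qquad l=(1+1/b,\,a_1,\ldots,a_n).
\end{gather*}
The vectors $(b+1)e_0$ and $e_i-a_ie_0$, $1\le i\le n$, form a basis of $\Lambda$, so the instance is constructed in polynomial time. The classes of $\Z^k/\Lambda$ are represented by $je_0$ with $0\le j\le b$, and
\[
l\cdot x=w(x)+x_0/b .
\]

If $j<b$, the point $je_0$ itself costs $j+j/b<b$. Thus $m(\Lambda,l,je_0)<b$.

If $x\ge0$ lies in the remaining class $be_0+\Lambda$, then $w(x)$ is nonnegative and congruent to $b$ modulo $b+1$, so $w(x)\ge b$. Thus $l\cdot x\ge b$, with equality exactly when $w(x)=b$ and $x_0=0$. The points of cost $b$ in this class are therefore the nonnegative integer solutions of (\ref{knapsack}), extended by $x_0=0$.

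Consequently $\gap(\Lambda,l)=b$ if (\ref{knapsack}) has such a solution, and $\gap(\Lambda,l)>b$ otherwise. \qed

\section{Proof of Theorem \ref{lower}}

Part (i). Apply Lemma \ref{identity}, and then (\ref{rhok}) to the lattice $D_l\Lambda$, whose determinant is $\det(\Lambda)l_1\cdots l_k$.

Part (ii). Let $C=\diag(c_1,\ldots,c_k)$. By Lemma \ref{open}, the nonempty set $C^{-1}\U_\epsilon$ is open, so it contains a rational matrix. Clearing denominators gives an integer matrix $H=(h_{ij})$ with $CH\in\U_\epsilon$. We may replace the columns of $H$ by any other basis of $H\Z^k$. By the Hermite normal form (\cite[Section 4.1]{Schr}, with rows and columns in reverse order), we may thus assume that $H$ is upper triangular, with nonnegative entries and positive diagonal.

For a positive integer $t$, define $A=(a_1,\ldots,a_{k+1})$ by
\begin{equation}\label{recursion}
a_1=1,\qquad a_{j+1}=t\sum_{i=1}^{j}h_{ij}a_i\quad(1\le j\le k).
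\end{equation}
We show that $A$ has the required properties once $t$ is large.

The $a_j$ are positive integers with $a_{j+1}\ge ta_j$. Hence $a_i/a_{k+1}\le1/t$ for $i\le k$, and the entries of $l=c'_\sigma$ satisfy
\begin{equation}\label{costs}
l_i=c_i-c_{k+1}\frac{a_i}{a_{k+1}}\longrightarrow c_i\qquad(t\to\infty).
\end{equation}

Next, (\ref{recursion}) says that the vectors
\[
v_j=t\sum_{i=1}^{j}h_{ij}e_i-e_{j+1}\in\Z^{k+1}\qquad(1\le j\le k)
\]
belong to $\Lat(A)$. They also generate it. Indeed, adding suitable integer multiples of $v_k,\ldots,v_1$ to a vector of $\Lat(A)$ clears its coordinates $k+1,\ldots,2$ in turn. What is left is a multiple of $e_1$ in the kernel of $A$, hence zero. Deleting the last coordinate, we obtain
\[
\Lambda(A)=(tH-N)\Z^k,
\]
where $N$ is the $k\times k$ matrix with ones just below the diagonal and zeros elsewhere.

By (\ref{costs}), the matrix $D_l(H-N/t)$ tends to $CH$, which lies in the open set $\U_\epsilon$. Fix $t$ so large that $l$ is positive and $D_l(H-N/t)\in\U_\epsilon$. Then $D_l(tH-N)\in\U_\epsilon$ as well, that is,
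\[
\rho(\Delta,D_l\Lambda(A))<(\rho_k+\epsilon)(\det(\Lambda(A))l_1\cdots l_k)^{1/k}.
\]
By Lemma \ref{identity}, this is (\ref{sharp}).

The two remaining assertions follow from the identity
\begin{equation}\label{objective}
c\cdot x=l\cdot x_\sigma+c_{k+1}b/a_{k+1}\qquad\text{whenever }Ax=b .
\end{equation}
Since $l$ is positive, it shows that for every $b\ge0$ the only optimal solution of $LP_c(A,b)$ is $(0,\ldots,0,b/a_{k+1})$. This is the basic solution with nonbasic indices $\sigma$.

Finally, choose $r$ with $m(\Lambda(A),l,r)=\gap(\Lambda(A),l)$, and let $z\in\Z^k_{\ge0}$ attain this minimum. Put $u=(z,0)$ and $b'=Au\in\sg(A)$. If $x$ is feasible for $IP_c(A,b')$, then $x-u\in\Lat(A)$, so $x_\sigma$ is a nonnegative point of $r+\Lambda(A)$. Hence $l\cdot x_\sigma\ge\gap(\Lambda(A),l)$, with equality for $x=u$. By (\ref{objective}),
\[
IP_c(A,b')=\gap(\Lambda(A),l)+c_{k+1}b'/a_{k+1},
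\]
and the last term is $c_{\bar\sigma}A_{\bar\sigma}^{-1}b'$. \qed

\section{Proof of Theorem \ref{upper}}

Let $x$ be an optimal solution of (\ref{group}) and put $s=x_1+\cdots+x_k$. Choose points $0=p_0,p_1,\ldots,p_s=x$, each obtained from the previous one by adding a standard unit vector. If $p_j-p_i\in\Lambda$ for some $i<j$, then $x-(p_j-p_i)$ is a cheaper nonnegative point in the class of $x$, which is impossible. The $s+1$ points thus lie in distinct classes, and $s\le\det(\Lambda)-1$. It follows that
\[
\gap(\Lambda,l)\le(\det(\Lambda)-1)\max_i l_i\le\det(\Lambda)\sum_{i=1}^k l_i-\sum_{i=1}^k l_i .
\]
The lattice $\Z^k$ shows that $\gamma_k\ge1$. So $k\gamma_k^{k/2}/2\ge1$ for $k\ge2$, and the theorem follows. \qed

\end{document}
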